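\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,fullpage,titlesec,url}
\titleformat*{\section}{\large\bfseries}

\newcommand{\stlc}{\mathrm{ST\lambda C}}
\newcommand{\Pd}{\mathbf{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\lto}{\multimap}
\newcommand{\ev}{\mathrm{ev}}
\newcommand{\mon}[1]{\mathcal{M}[#1]}
\newcommand{\bind}{\mathbin{\texttt{>\!\!>\!=}}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\at}{\mathbin{@}}
\newcommand{\tr}{\mathrel{\triangleright}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{note}[theorem]{Note}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Dialectica and Differentiation: a short proof via contraction}
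\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barbarossa's adequacy theorem relates the Dialectica transform of a simply typed
$\lambda$-term to its reverse differential in a model of differential linear logic,
assuming some closure rules at ground types.
We give a short proof of it, by reading an application as a function of two independent
copies of a variable and then contracting them.
The proof uses one more ground rule, for contraction.
This rule follows from the original ones if the target calculus has no constants, and also
if the ground relation ignores its forward component.
It costs no generality, because the conclusion of the theorem implies it.
It cannot be omitted either: with one ground constant, the original hypotheses admit a
counterexample in the relational model.
\end{abstract}

\section{Introduction}

\paragraph*{Dialectica as a reverse differentiation}

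A differentiable map $f:A\to B$ has at each point $a$ a linear pushforward $f_*a$, whose
transpose $(f_*a)^\perp$ carries covectors backwards from $B$ to $A$.
G\"odel's Dialectica \cite{Godel}, in the form given by P\'edrot \cite{Pedrot}, produces
data of the same shape. From a term $x:A\vdash M:B$ of the simply typed $\lambda$-calculus
($\stlc$) it builds two programs of a calculus $\Pd$: a witness $M^\bullet$, and a map
$M_x$ from counters of $B$ to multisets of counters of $A$.
Kerjean and P\'edrot \cite{KP} showed that $M_x$ performs reverse differentiation, by
comparing it with the differential $\lambda$-calculus of \cite{ER}.

\paragraph*{The adequacy theorem and its categorical formulation}

Barbarossa \cite{Bar} makes the comparison inside a category. He uses a relation
$V\sim a$ between witnesses and elements, and a relation $R\bowtie(f,g)$ between backward
programs and pairs of a forward map $f$ and a linear backward map $g$.
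Both are given at ground types, subject to closure rules, and are extended to all types.
His main theorem \cite[Theorem 2.6]{Bar} says that $M^\bullet$ is related to the value of
$f=\sem M$ at $a$ and that $M_x$ is related to $(f,(f_*a)^\perp)$, also after composition
with any related continuation.
The argument given there has three parts. The rules are lifted by inductions on types, two
of them mutual. A higher-order chain rule is stated for application. Finally, an induction
on terms carries the continuation through every case.

\paragraph*{This paper}

In Section~\ref{sec:proof} we shorten all three parts.
Every rule we need at a higher type becomes a ground rule once all arguments are supplied,
so the lifting needs no separate inductions.
An application $p(x)(q(x))$ is the diagonal of $p(x)(q(x'))$, whose two partial maps are
plain composites, so the ordinary chain rule is enough.
The continuation is attached once, after the induction.
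The proof of the theorem uses no equation of $\Pd$ beyond $\beta\eta$.

Passing to the diagonal is a rule, which we call $(c)$, and it marks a point where
\cite{Bar} needs a correction. The sum rule of that paper requires both summands to have
the same forward map. To apply it, the last line of the proof identifies
$x\mapsto p(a)(q(x))$ with $x\mapsto p(x)(q(x))$, and these maps differ in general.
Under the hypotheses of \cite{Bar} we prove the following.
\begin{itemize}
\item If $(c)$ holds at ground types, the full conclusion of \cite[Theorem 2.6]{Bar} holds
(Theorem~\ref{th:main}).
\item Rule $(c)$ is automatic if $\Pd$ has no constants, which is the syntax spelled out in
\cite[Section 2]{Bar}. With arbitrary constants, it is automatic if the ground relation
$\bowtie$ ignores the forward map (Lemma~\ref{lm:auto}).
\item The conclusion of \cite[Theorem 2.6]{Bar} implies $(c)$
(Proposition~\ref{prop:nec}), and $(c)$ can fail if $\Pd$ has a ground constant
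(Proposition~\ref{prop:cex}).
\end{itemize}
So Theorem~\ref{th:main} gives the original statement in every case in which it is true.
The last item is the subject of Section~\ref{sec:need}, and the proof of the theorem does
not depend on it.

\begin{note}[Related works]
The relations, the rules other than $(c)$, and the statement are from \cite{Bar}, which
adapts \cite{KP}. Like \cite{Bar}, we argue by induction on terms, but we use none of the
results of these two papers. The relation of \cite{KP} has no forward component, so our
counterexample does not concern it.
Our tools are familiar ones. Testing a higher-type object on a full list of arguments goes
back to Tait \cite{Tait} and is central to Krivine's realisability \cite{Krivine}, and
counters are read as stacks in \cite{Pedrot}. Separating contraction from application comes
from Linear Logic \cite{Girard}, and the fact that differentiation turns contraction into
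a sum is basic to \cite{ER}.
Logical relations also prove the correctness of Automatic Differentiation in
\cite{HSV,CHAD}, for different languages and relations.
What we add is the arrangement of the proof and the exact condition under which the theorem
holds.
\end{note}

\begin{note}
Composition is written $f;g$, in diagrammatic order. Identities are written $1$, and
$\Delta=\langle1,1\rangle$ is the diagonal. We abbreviate $T\{\vec N/\vec x\}$ to
$T\{\vec N\}$. Numbered references to \cite{Bar} are to its version of February 25, 2025.
\end{note}

\section{Dialectica and reverse differentials}\label{sec:proof}

\paragraph*{The transformation}

The calculus $\Pd$ has ground types, functions, pairs $\langle V,V'\rangle$ with
projections $V^1,V^2$, and a type constructor $\mon{\_}$. The latter comes with a return
$[V]$, a bind $\bind$, a zero $0$ and a sum $+$. Its equations are $\beta\eta$, the monad
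laws, the commutative monoid laws, and the distributivity of bind over $0$ and $+$.
We allow $\Pd$ to have extra constants, and we always take terms up to equality.
With $\pi$ fresh, put
\[
\begin{array}{lll}
\iota:=\lambda\pi.[\pi], & R+S:=\lambda\pi.(R\pi+S\pi), & R\cdot H:=\lambda\pi.R\langle H,\pi\rangle,\\[2pt]
\zero:=\lambda\pi.0, & R\star G:=\lambda\pi.(R\pi\bind G), & V\at H:=V^1H.
\end{array}
\]
By $\beta$-reduction,
\begin{equation}\label{eq:beta}
\zero\cdot H=\zero,\qquad (R+S)\cdot H=R\cdot H+S\cdot H,\qquad (R\star G)\cdot H=(R\cdot H)\star G.
\end{equation}
Figure~\ref{fig:dial} gives Dialectica in this notation. If
$x_1:A_1,\dots,x_n:A_n\vdash M:B$, then $M^\bullet:W(B)$ and
$M_{x_j}:C(B)\to\mon{C(A_j)}$ in the context of the $x_i:W(A_i)$.

\begin{figure}[t]
\centering
\fbox{$\begin{array}{ll}
W(\alpha)=\alpha_W & W(E\to F)=(W(E)\to W(F))\times(W(E)\times C(F)\to\mon{C(E)})\\[2pt]
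C(\alpha)=\alpha_C & C(E\to F)=W(E)\times C(F)
\end{array}$}

\medskip
\fbox{$\begin{array}{ll}
y^\bullet=y & y_x=\iota \text{ if } y=x,\quad y_x=\zero\text{ otherwise}\\[2pt]
(\lambda y.Q)^\bullet=\langle\lambda y.Q^\bullet,\ \lambda\pi.(\lambda y.Q_y)\pi^1\pi^2\rangle
 & (\lambda y.Q)_x=\lambda\pi.(\lambda y.Q_x)\pi^1\pi^2\\[2pt]
(PQ)^\bullet=P^\bullet\at Q^\bullet
 & (PQ)_x=P_x\cdot Q^\bullet+(P^{\bullet2}\cdot Q^\bullet)\star Q_x
\end{array}$}
\caption{Dialectica on types and on terms. Here $\alpha_W,\alpha_C$ are ground types of $\Pd$.}
\label{fig:dial}
\end{figure}

\paragraph*{The model and the relations}

\begin{note}
As in \cite{Bar}, $\cC$ is a model of classical differential linear logic: a $*$-autonomous
Seely category with finite biproducts and a codereliction $\bar d$ (see \cite{Ehrhard}).
Its coKleisli category $\cC_!$ is Cartesian closed and interprets $\stlc$.
We write $\lto$ for arrows of $\cC$, called \emph{linear}, and $\to$ for arrows of $\cC_!$.
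Precomposition with the dereliction $d$ is faithful, since $\bar d;d=1$, so we view $\cC$
as a subcategory of $\cC_!$. Composites are taken in $\cC_!$; thus our $h;f$ is the
$h^!;f$ of \cite{Bar}.
An \emph{element} of $A$ is an arrow $\top\to A$, and we identify the elements of
$[E\to F]$ with the arrows $E\to F$. Evaluation at an element $e$ of $E$ is a linear arrow
$\ev_e:[E\to F]\lto F$.

The category $\cC_!$ is Cartesian differential \cite{BCS}. Fixing the base point of the
differential of $f:A\to B$ at an element $a$ gives the pushforward $f_*a:A\lto B$.
We only need the following basic laws, where $u$ is linear:
\begin{equation}\label{eq:calc}
u_*a=u,\qquad (h;f)_*a=(h_*a);(f_*h(a)),\qquad \langle h,h'\rangle_*a=\langle h_*a,h'_*a\rangle.
\end{equation}
A constant map factors through the zero object $\top$, so its pushforward is $0$.
The duality $(\_)^\perp$ preserves $0$ and $+$.
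For $f:\prod_iA_i\to B$ we write $f^j_{\vec a}:A_j\to B$ for the map obtained by fixing the
$i$-th input at $a_i$ for all $i\neq j$.
\end{note}

\begin{definition}[{\cite[Definition 2.3]{Bar}}]\label{def:rel}
The relation $V\sim_Bb$ is between closed terms $V:W(B)$ and elements $b$ of $B$.
The relation $R\bowtie_B^A(f,g)$ is between closed terms $R:C(B)\to\mon{C(A)}$ and pairs
$f:A\to B$, $g:B^\perp\lto A^\perp$. We drop the types when they are clear, and abbreviate
\[
R\tr_af\quad\text{ for }\quad R\bowtie(f,(f_*a)^\perp).
\]
The relations are given when $B$ is ground. For $B=E\to F$ they are defined by
\begin{align}
V\sim p&\iff V\at H\sim p(e)\ \text{ and }\ V^2\cdot H\tr_ep &&\text{for all }H\sim_Ee,\label{eq:sim}\\
R\bowtie(f,g)&\iff R\cdot H\bowtie(f;\ev_e,\ \ev_e^\perp;g)&&\text{for all }H\sim_Ee.\label{eq:bow}
\end{align}
\end{definition}

Since $\ev_e$ is linear, \eqref{eq:calc} gives $(f;\ev_e)_*a=(f_*a);\ev_e$. So
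\eqref{eq:bow} specialises to
\begin{equation}\label{eq:tr}
R\tr_af\iff R\cdot H\tr_af;\ev_e\quad\text{for all }H\sim_Ee.
\end{equation}

A \emph{test} $t$ of a type $B=B_1\to\dots\to B_m\to\alpha$, with $\alpha$ ground and
$m\geq0$, is a list of related pairs $H_i\sim_{B_i}e_i$ ($1\le i\le m$). We put
\[
V\at t:=V\at H_1\at\cdots\at H_m,\qquad R\cdot t:=R\cdot H_1\cdots H_m,\qquad
\ev_t:=\ev_{e_1};\dots;\ev_{e_m}:B\lto\alpha,
\]
associating to the left. Unfolding \eqref{eq:bow} $m$ times gives
\begin{equation}\label{eq:test}
R\bowtie_B^A(f,g)\iff R\cdot t\bowtie_\alpha^A(f;\ev_t,\ \ev_t^\perp;g)\quad\text{for all tests $t$ of $B$}.
\end{equation}
Likewise $R\tr_af$ holds iff $R\cdot t\tr_af;\ev_t$ for all $t$, and $V\sim b$ implies
$V\at t\sim\ev_t(b)$.

\begin{figure}[t]
\centering
\fbox{$\begin{array}{c}
\dfrac{}{\zero\bowtie_\alpha^A(f,0)}\,(0)\qquad
\dfrac{}{\iota\bowtie_\alpha^\alpha(1,1)}\,(d)\qquad
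\dfrac{t\text{ a non-empty test of }A}{\iota\cdot t\bowtie_\alpha^A(\ev_t,\ev_t^\perp)}\,(\mathrm{eval})\\[16pt]
\dfrac{R\bowtie_\alpha^A(f,g)\qquad S\bowtie_\alpha^A(f,g')}{R+S\bowtie_\alpha^A(f,g+g')}\,(+)\qquad
\dfrac{G\bowtie_D^A(h,g)\qquad R\bowtie_\alpha^D(f,s)}{R\star G\bowtie_\alpha^A(h;f,\ s;g)}\,(\bind)
\end{array}$}
\caption{The ground rules of \cite[Figure 3]{Bar}. The two remaining rules there say that the
relations respect equality of terms, which is built into our conventions.}
\label{fig:rules}
\end{figure}

\emph{Throughout, the ground relations are assumed closed under the rules of
Figure~\ref{fig:rules}.} These are the hypotheses of \cite[Theorem 2.6]{Bar}.

\paragraph*{Realisers and contraction}

\begin{definition}
Let $f:\prod_{i=1}^nA_i\to B$, and let $V,R_1,\dots,R_n$ be terms in the variables
$x_i:W(A_i)$. We write $(V;R_1,\dots,R_n)\Vdash f$ if, whenever $N_i\sim a_i$ for all $i$,
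\[
V\{\vec N\}\sim f(\vec a)\qquad\text{and}\qquad R_j\{\vec N\}\tr_{a_j}f^j_{\vec a}\quad(1\le j\le n).
\]
For terms in two variables $x,x':W(A)$, the \emph{contraction rule} at type $B$ is
\[
\frac{(V;R,S)\Vdash k:A\times A\to B}{(V;R+S)\{x/x'\}\Vdash\Delta;k:A\to B}\,(c).
\]
We say that \emph{$(c)$ holds} if it holds for all $A$ and all ground $B$.
\end{definition}

The part of the conclusion that concerns $V$ is a special case of the premise. So the content
of $(c)$ is that $(R+S)\{H,H\}\tr_a\Delta;k$ for all $H\sim a$.

\begin{lemma}\label{lm:auto}
Rule $(c)$ holds in each of the following cases:
\begin{enumerate}
\item the ground relations $R\bowtie_\alpha^A(f,g)$ do not depend on $f$;
\item $\Pd$ has no constants.
\end{enumerate}
\end{lemma}
\begin{proof}
1) Let $u:=k_*(a,a)$. By \eqref{eq:calc}, the pushforwards at $a$ of $k(-,a)$, $k(a,-)$ and
$\Delta;k$ are $\langle1,0\rangle;u$, $\langle0,1\rangle;u$ and $\langle1,1\rangle;u$. Hence
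\begin{equation}\label{eq:leib}
(\Delta;k)_*a=k(-,a)_*a+k(a,-)_*a .
\end{equation}
As forward maps are ignored, $(+)$ applies to $R\{H,H\}$ and $S\{H,H\}$ and gives the claim.

2) Read ground types as false, each $\mon T$ as true, and $\to,\times$ as Boolean connectives.
The typing rules are sound for this reading, so there is no closed term of type $\alpha_W$.
Any $H\sim_Aa$ would give such a term, namely $V\{H,H\}$. So there is nothing to check.
\end{proof}

\begin{lemma}\label{lm:lift}
Rules $(0)$, $(d)$ and $(\bind)$ hold with any type $B$ in place of $\alpha$.
If $(c)$ holds, then it holds at every type $B$.
\end{lemma}
\begin{proof}
By \eqref{eq:test} it suffices to check each conclusion against a test $t$ of $B$.
For $(d)$ this is $(\mathrm{eval})$, or the ground rule $(d)$ if $t$ is empty.
For $(0)$ and $(\bind)$ it is, by \eqref{eq:beta}, the same ground rule, applied to
$f;\ev_t$ and (for $(\bind)$) to $R\cdot t$ and $\ev_t^\perp;s$.
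For $(c)$, the premise gives $(V\at t;R\cdot t,S\cdot t)\Vdash k;\ev_t$. The ground rule and
\eqref{eq:beta} then give $(R+S)\{H,H\}\cdot t\tr_a\Delta;k;\ev_t$ for all $H\sim a$.
\end{proof}

In particular, $(\bind)$ and the chain rule in \eqref{eq:calc} give, at all types,
\begin{equation}\label{eq:chain}
G\tr_ah\quad\text{and}\quad R\tr_{h(a)}f\qquad\Longrightarrow\qquad R\star G\tr_ah;f.
\end{equation}

\begin{theorem}\label{th:main}
Let the ground relations satisfy the rules of Figure~\ref{fig:rules} and $(c)$, the latter
being automatic in the cases of Lemma~\ref{lm:auto}.
Let $f:=\sem{x_1:A_1,\dots,x_n:A_n\vdash M:B}$ and let $N_i\sim_{A_i}a_i$ for
$i=1,\dots,n$.\footnote{In \cite{Bar} the $N_i$ are declared as terms of $\stlc$. For
$N_i\sim a_i$ to be defined, they have to be closed $\Pd$-terms of type $W(A_i)$.} Then:
\begin{enumerate}
\item $M^\bullet\{\vec N\}\sim_Bf(\vec a)$.
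\item For all $1\le j\le n$, all types $Y$ and all $G\bowtie_{A_j}^Y(h,g)$,
\[
M_{x_j}\{\vec N\}\star G\ \bowtie_B^Y\ \bigl(\,h;f^j_{\vec a}\,,\ ((f^j_{\vec a})_*a_j)^\perp;g\,\bigr).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We show by induction on $M$ that $(M^\bullet;M_{x_1},\dots,M_{x_n})\Vdash f$.
This contains claim 1, and claim 2 follows from it by one use of $(\bind)$.
\begin{description}
\item[Case $M=x_i$.]
We have $N_i\sim a_i$ by hypothesis. The map $f^j_{\vec a}$ is the identity if $j=i$ and is
constant otherwise, so $(d)$ and $(0)$ apply.

\item[Case $M=\lambda y.Q$.]
Let $q:=\sem Q$ and $H\sim e$. Leaving the substitution of $\vec N$ implicit, we have
\[
M^\bullet\at H=Q^\bullet\{H/y\},\qquad M^{\bullet2}\cdot H=Q_y\{H/y\},\qquad M_{x_j}\cdot H=Q_{x_j}\{H/y\}.
\]
Also $f(\vec a)=q(\vec a,-)$ and $f^j_{\vec a};\ev_e=q^j_{\vec a,e}$.
So \eqref{eq:sim} and \eqref{eq:tr} turn the claim for $M$ into the claim for $Q$.

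\item[Case $M=PQ$.]
The claim on $M^\bullet=P^\bullet\at Q^\bullet$ follows from the inductive hypotheses and
\eqref{eq:sim}. Now fix $j$, write $x:=x_j$, and fix the other variables at $N_i\sim a_i$.
Then $P$ and $Q$ denote maps $p,q$ of the single variable $x$. Let $U$ and $T$ be
$Q^\bullet$ and $Q_x$ with $x$ renamed to $x'$, and put
\[
k(x,x'):=p(x)(q(x')),\qquad V:=P^\bullet\at U,\qquad R:=P_x\cdot U,\qquad S:=(P^{\bullet2}\cdot U)\star T.
\]
Substitute any $H\sim a$ for $x$ and any $H'\sim a'$ for $x'$. The inductive hypotheses read
$P^\bullet\sim p(a)$, $P_x\tr_ap$, $U\sim q(a')$ and $T\tr_{a'}q$. Therefore
\[
\begin{array}{ll}
V\sim k(a,a') & \text{by \eqref{eq:sim}},\\[2pt]
R\tr_ap;\ev_{q(a')}=k(-,a') & \text{by \eqref{eq:tr}},\\[2pt]
S\tr_{a'}q;p(a)=k(a,-) & \text{by \eqref{eq:chain}, as $P^{\bullet2}\cdot U\tr_{q(a')}p(a)$ by \eqref{eq:sim}}.
\end{array}
\]
Thus $(V;R,S)\Vdash k$. Since $(R+S)\{x/x'\}=M_x$ and $\Delta;k=f^j_{\vec a}$, rule $(c)$
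concludes.\qedhere
\end{description}
\end{proof}

The statement proved by the induction also contains \cite[Corollary 2.7]{Bar}:

\begin{corollary}
With the assumptions of Theorem~\ref{th:main},
$M_{x_j}\{\vec N\}\bowtie_B^{A_j}\bigl(f^j_{\vec a},((f^j_{\vec a})_*a_j)^\perp\bigr)$.
\end{corollary}

\begin{remark}\label{rmk:example}
Without constants the theorem says little, because a type with a closed witness then has no
tests. Here is an instance that has content when constants are present.
Choose any $\sim_\alpha$, and let $R\bowtie_\alpha^A(f,g)$ mean that
\[
R=\textstyle\sum_i\iota\cdot t_i\quad\text{and}\quad g=\sum_i\ev_{t_i}^\perp
\]
for some finite family of tests $t_i$ of $A$ with values in $\alpha$.
This is a definition by induction on $A$, since the tests of $A$ involve $\bowtie_\alpha^D$
only for proper subtypes $D$ of $A$.
Rule $(\bind)$ follows from $(\sum_i\iota\cdot t_i)\star G=\sum_iG\cdot t_i$ and
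\eqref{eq:test}. The other rules of Figure~\ref{fig:rules} are immediate, and
Lemma~\ref{lm:auto}(1) gives $(c)$.
The theorem then says that, on any test $t$, Dialectica returns a finite multiset of calls to
$x_j$, and the evaluations at these calls add up to the pushforward of $f^j_{\vec a};\ev_t$
at $a_j$.
\end{remark}

\section{Contraction and adequacy}\label{sec:need}

\paragraph*{Is the contraction rule needed?}

It is, already for the term $z\,x\,x$.

\begin{proposition}\label{prop:nec}
Assume only the rules of Figure~\ref{fig:rules}. If claim 2 of Theorem~\ref{th:main} holds for
the terms $z:A\to A\to\alpha,\ x:A\vdash z\,x\,x:\alpha$, then $(c)$ holds.
Hence $(c)$ is equivalent to the conclusion of Theorem~\ref{th:main} for all terms.
\end{proposition}
\begin{proof}
Let $(V;R,S)\Vdash k:A\times A\to\alpha$. Writing patterns for projections, put
\[
K:=\bigl\langle\,\lambda x.\langle\lambda x'.V,\ \lambda\langle x',\pi\rangle.S\pi\rangle,\ \
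\lambda\langle x,\langle x',\pi\rangle\rangle.R\pi\,\bigr\rangle .
\]
Then $K\at x\at x'=V$, $K^2\cdot x\cdot x'=R$ and $(K\at x)^2\cdot x'=S$.
By \eqref{eq:sim} and \eqref{eq:tr}, $K$ is $\sim$-related to the curried form of $k$.
The unit laws of $\Pd$ give
\[
(z\,x\,x)_x=z^2\cdot x\cdot x+(z\at x)^2\cdot x .
\]
Apply claim 2 with $K$ for $z$, any $H\sim a$ for $x$, and $(G,h,g)=(\iota,1,1)$, which
Lemma~\ref{lm:lift} allows. We obtain $(R+S)\{H,H\}\tr_a\Delta;k$.
\end{proof}

\paragraph*{Does it follow from the other rules?}

Not in general. We use the relational model $\mathbf{Rel}$ (see \cite{Ehrhard}), where $!X$
is the set of finite multisets on $X$ and the sum of arrows is union.

\begin{proposition}\label{prop:cex}
Let $\stlc$ have one ground type $\alpha$, interpreted in $\mathbf{Rel}$ as $\{*\}$, and let
$\Pd$ have a constant $o:\alpha_W$. There are ground relations that satisfy the rules of
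Figure~\ref{fig:rules} but not $(c)$. For these relations the conclusion of
Theorem~\ref{th:main} fails for $z\,x\,x$.
\end{proposition}
\begin{proof}
Let $\sim_\alpha$ relate everything. By induction on $A$, as in Remark~\ref{rmk:example}, define
\[
R\bowtie_\alpha^A(f,g)\iff g=0,\ \text{ or }\ (f,g)=(\ev_t,\ev_t^\perp)\text{ for some test $t$ of $A$}.
\]
This ignores $R$. Rules $(0)$, $(d)$ and $(\mathrm{eval})$ are clear.
In $(+)$, either one of $g,g'$ is $0$, or $f$ is linear and $g=g'=f^\perp$, in which case
$g+g'=g$.
In $(\bind)$, either $s=0$ and so $s;g=0$, or $(f,s)=(\ev_t,\ev_t^\perp)$. In the second case
\eqref{eq:test}, applied to $G$, gives $G\cdot t\bowtie_\alpha^A(h;f,\ s;g)$. This is the
conclusion, because terms are ignored.

The object $\alpha$ has two elements, $\emptyset$ and $a:=\{*\}$. Its only test is the empty
one, with $\ev_t=1$. Consider the multiplication
\[
k:=\{(([*],[*]),*)\}:\alpha\times\alpha\to\alpha .
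\]
Fixing either input of $k$ at $\emptyset$ gives the map $0$, and fixing it at $a$ gives the
identity. Hence $(x;\zero,\zero)\Vdash k$.
But $\Delta;k=\{([*,*],*)\}$ is not the identity $\{([*],*)\}$, and by \eqref{eq:leib} its
pushforward at $a$ is $1+1=1\neq0$. So no term $R$ satisfies $R\tr_a\Delta;k$.
As $o\sim a$, rule $(c)$ fails. The last assertion follows from the proof of
Proposition~\ref{prop:nec}.
\end{proof}

\section{Further questions}

The relations of Remark~\ref{rmk:example} ignore the forward map, while those of
Proposition~\ref{prop:cex} constrain it too much. Are there natural ground relations, closed
under $(c)$, in which it carries useful information?
One may also ask whether the same proof works for dependent types, an extension proposed in
\cite{Bar}. There the two copies of a variable can occur in types, so even the statement of
$(c)$ needs some care.

\end{document}
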